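# Equilibria without Unbiasedness: Debit Repayment and the Optimal Deterministic Rate for a Chance Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A game solver that reads chance outcomes in a fixed order, updating its strategies as it goes, receives biased feedback. Guo and Ye call the resulting error *target debit*. They obtain a $T^{-1/2}$ rate by auditing it and falling back to complete coverage. We show that the debit can be repaid, and we determine the best deterministic rate that the discrepancy of an order permits.

Consider a two-player zero-sum game with payoffs in $[-1,1]$ and at most $d$ pure strategies per player. Suppose the solver knows a bound $D\ge1$ on the *payoff discrepancy*, the largest cumulative payoff error over consecutive outcomes. The following rates hold up to polylogarithmic factors, including factors in $\log d$. A deterministic solver reaches exploitability $D/T$ from $T$ single-outcome evaluations, in one pass and without any exact evaluation. It has an efficient extensive-form implementation. If a cycle of $N$ equally likely outcomes is repeated, a second solver reaches $D\sqrt N/T^{3/2}$, counting evaluations but not computation. For $N\ge2$, $D\le N$ and $d\ge8T$, no deterministic solver improves on $\min\{1,\,D/T,\,D\sqrt N/T^{3/2}\}$ in the worst case, even if it chooses outcomes adaptively.

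## 1 Introduction

Counterfactual regret minimization (CFR) spends most of its work averaging payoffs over chance outcomes (Zinkevich et al., 2007). Monte Carlo CFR replaces the average by an unbiased sample and converges at rate $T^{-1/2}$ (Lanctot et al., 2009). A balanced order approximates an average much better than independent samples do, and such orders have recently been used in CFR (Guo and Ye, 2026; Li et al., 2026). Does their advantage in computing averages carry over to computing equilibria?

For regret matching, the evidence is discouraging. In the poker endgames of Guo and Ye, partial coverage leads early and complete coverage later overtakes it. Their guarantee remains $T^{-1/2}$. They also construct an order with count discrepancy $\Theta(\sqrt T)$ on which alternating RM+ fails to converge.

Two outcomes show both the obstacle and the remedy. Let their payoff matrices be $A+H$ and $A-H$. Evaluating them against consecutive opponent strategies gives
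$$
(A+H)y_t+(A-H)y_{t+1}=A(y_t+y_{t+1})+H(y_t-y_{t+1}).
$$
The last term is the debit. It is linear in the learner's motion, so keeping it small forces small steps. Now suppose a correction for it is given to the learner shortly afterward. The regret comparator cancels between the error and its correction. What remains is a product of two displacements, which a constant step size can absorb.

Computing the correction requires a more accurate evaluation, which has an error of its own. We therefore repay debits on every dyadic time scale, and each scale costs only $O(D\log d)$ regret. When the order repeats, so do the matrices that generate the debits. The solver can then learn them and pay most of each debit in advance.

**Table 1.** Exploitability after $T$ evaluations in matrix games, suppressing logarithms.

| Feedback and method | Exploitability |
|---|---|
| Independent sampling, stochastic mirror descent | $T^{-1/2}$ |
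| Independent sampling with variance reduction, $T\ge N$ (Carmon et al., 2019; Alacaoglu and Malitsky, 2022) | $\sqrt N/T$ |
| Complete coverage, optimal method (Karmarkar et al., 2026) | $(N/T)^{3/2}$ |
| Given order, mirror prox with the best fixed batch size | $\sqrt{D/T}$ |
| **Given order, one pass (Theorem 1)** | $D/T$ |
| **Repeated order (Theorem 2)** | $(D/T)\min\{1,\sqrt{N/T}\}$ |

We make three contributions.

**(i)** One pass solves a game to essentially the accuracy $D/T$ with which the order estimates its payoffs. This covers nested chance, quasi-Monte Carlo sequences, and evaluators with adversarial relative error.

**(ii)** After the first cycle of a repeated order, the exponent improves to $3/2$. Up to logarithms, the resulting bound is smaller than the optimal complete-coverage rate by the factor $N/D$ at every later horizon.

**(iii)** In high dimension, both rates are optimal for deterministic solvers up to logarithms. Deterministic adaptive control of width and order cannot improve them.

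## 2 Chance Order as a Feedback Model

**Game and output.** Player zero maximizes and player one minimizes $x^\top Ay$. The matrix $A$ has at most $d$ rows and at most $d$ columns, and $\|A\|_{\max}\le1$. Let $\mathcal Z$ be the set of mixed profiles $z=(x,y)$. Put $\Lambda=2+2\log d$ and
$$
\operatorname{expl}(x,y)=\tfrac12\Big[\max_{x'}x'^\top Ay-\min_{y'}x^\top Ay'\Big].
$$
For a matrix $H$ of the same shape and a vector $v=(p,q)$, write $H[v]=(-Hq,\,H^\top p)$. This map is skew: $\langle H[v],v'\rangle=-\langle v,H[v']\rangle$. Hence profiles $z_1,\dots,z_n$ with mean $\bar z$ satisfy
$$
2n\operatorname{expl}(\bar z)=\max_{u\in\mathcal Z}\sum_{t=1}^n\langle A[z_t],z_t-u\rangle. \tag{1}
$$

**Evaluations and discrepancy.** Chance supplies matrices $A_1,A_2,\dots$. At evaluation $i$, the solver chooses $v$ and receives $A_i[v]$. Our solvers use only profiles and multiples of differences of profiles, so an evaluation takes at most two traversals of one outcome.

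The solver knows the horizon $T\ge2$ and a number $D\ge1$ such that
$$
\Big\|\sum_{i=i_1}^{i_2}(A_i-A)\Big\|_{\max}\le D\qquad(1\le i_1\le i_2\le T). \tag{2}
$$
We then say that the stream has *discrepancy at most $D$*. A *window* of length $m$ evaluates one vector $v$ on the next $m$ outcomes and averages the answers. It returns $S[v]$ for a matrix $S$ with $\|S-A\|_{\max}\le D/m$.

The stream is a *persistent order* if it repeats $A_1,\dots,A_N$, where $\|A_j\|_{\max}\le1$ and $A=N^{-1}\sum_jA_j$. Every persistent order has discrepancy at most $N$. Indeed, full cycles have zero error, so it suffices to consider windows of length at most $N/2$.

For an extensive-form game, $A_i$ is the normal form conditional on the $i$th chance outcome, with information sets unchanged. An outcome may fix several chance moves, including nested ones.

**Norms and divergences.** Put $\|(p,q)\|^2=\|p\|_1^2+\|q\|_1^2$, with dual norm $\|\cdot\|_*$. For $u\ge0$ and $c>0$, let $\mathrm{KL}(u,c)=\sum_a(u_a\log(u_a/c_a)-u_a+c_a)$. Hölder's and Pinsker's inequalities give
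$$
\|H[v]\|_*\le\|H\|_{\max}\|v\|,\qquad \mathrm{KL}(z,c)\ge\tfrac12\|z-c\|^2\quad(z,c\in\mathcal Z). \tag{3}
$$

For a positive vector $w$ indexed by rows and columns, let $|w|=\sum_aw_a$ and
$$
\|g\|_w^2=\sum_aw_ag_a^2,\qquad \|v\|_{1/w}^2=\sum_a\frac{v_a^2}{w_a},\qquad \|H\|_w^2=\sum_{a,b}w_aw_bH_{ab}^2 .
$$
Cauchy–Schwarz and Taylor's theorem give
$$
\|H[v]\|_w\le\|H\|_w\|v\|_{1/w},\qquad \mathrm{KL}(z,c)\ge\tfrac12\|z-c\|_{1/w}^2\quad(z,c\le w). \tag{4}
$$

We also use the three-point identity
$$
\langle\log(z/c),u-z\rangle=\mathrm{KL}(u,c)-\mathrm{KL}(u,z)-\mathrm{KL}(z,c). \tag{5}
$$
Let $w^+=z\vee w$ be the coordinatewise maximum. The function $z\mapsto\mathrm{KL}(z\vee w,w)$ is convex, with gradient $\log^+(z/w)=\log(w^+/w)$. Since $z=w^+$ on the support of this gradient, (5) implies
$$
\langle\log^+(z/w),u-z\rangle\le\mathrm{KL}(u,w)-\mathrm{KL}(u,w^+). \tag{6}
$$

All computations are in exact real arithmetic. The notation $\widetilde O$ hides polylogarithmic factors.

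## 3 Debit Repayment

We first describe one scheme with two modes. The *plain mode* proves Theorem 1. The *learning mode* adds predictions of the debit and proves Theorem 2.

### 3.1 A dyadic account

The solver makes $k$ depth-first *sweeps* of a complete binary tree of height $L$. At the leaves it plays *rounds*. Each round produces a profile $z_t$ and uses no evaluation. The output is the mean $\bar z$ of these profiles.

Fix $\eta>0$ and $\alpha\in(0,1]$, and put $\beta_\ell=\alpha2^{-\ell}$. For a visit $I$ to a node, write $t\in I$ for the rounds played during it and $|I|$ for their number. Each leaf visit plays between $0$ and $1/\alpha$ rounds. Thus $\beta_\ell|I|\le1$ at height $\ell$.

Each height has an *anchor* $c_\ell\in\mathcal Z$, initially uniform. It changes only at the end of a visit at that height.

**Table 2.** One visit $I$ at height $\ell$, with parent visit $I'$. At the root, take $f_{I'}=c_{I'}=0$.

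| Step | Operation |
|---|---|
| 1. Forecast | Set $c_I=c_\ell$. Use a window of length $2^\ell$, with mean $F_I$, to compute $f_I=f_{I'}+F_I[c_I-c_{I'}]$. |
| 2. Play | Visit both children. At a leaf, play rounds by (10) instead. |
| 3. Audit | Set $a_I=\sum_{t\in I}(z_t-c_I)$. Use a new window of length $2^\ell$, with mean $S_I$, to compute $\sigma_I=\lvert I\rvert f_I+S_I[a_I]$. |
| 4. Repay | Update $c_\ell$ by (11). |

To avoid a separate case, give each leaf visit $I$ one dummy child $J$. It has the same rounds, with $c_J=c_I$, $f_J=f_I$, $F_J=S_J=0$ and $\sigma_J=|I|f_I$. Sums over all visits exclude dummies.

**The debit of a visit.** Visit $I$ defines an approximation $G_I(z)=f_I+S_I[z-c_I]$ to $A[z]$. For a child $J$ of $I$, put
$$
U_J=S_I-S_J,\qquad V_J=S_J-F_J .
$$
If $I$ has height $\ell$, both matrices have entries bounded by $\delta_\ell=4D2^{-\ell}$. At a leaf this follows from $\|S_I\|_{\max}\le1+D$. For $t\in J$, substitution gives
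$$
e_{I,t}:=G_I(z_t)-G_J(z_t)=U_J[z_t-c_I]+V_J[c_J-c_I]. \tag{7}
$$

The solver does not observe the individual errors $e_{I,t}$. It does know their sum, which is the *debit*:
$$
\rho_I:=\sum_{t\in I}e_{I,t}=\sigma_I-\sum_J\sigma_J. \tag{8}
$$
By skewness, it also knows the scalar
$$
\begin{aligned}
\chi_I:=\sum_{t\in I}\langle e_{I,t},z_t-c_I\rangle
&=\sum_J\langle V_J[c_J-c_I],a_J\rangle\\
&=-\sum_J\Big(\langle S_J[a_J],c_J-c_I\rangle+\langle F_J[c_J-c_I],a_J\rangle\Big).
\end{aligned} \tag{9}
$$

**Predictions and envelope.** In learning mode, each node stores estimates $\widehat U_J,\widehat V_J$ for its children. They stay fixed during a visit. While child $J$ is active, the predicted error is
$$
\widehat e_I(z)=\widehat U_J[z-c_I]+\widehat V_J[c_J-c_I].
$$
Write $\widehat e_{I,t}=\widehat e_I(z_t)$. The unpredicted parts of (8) and (9) are
$$
\widetilde\rho_I=\rho_I-\sum_{t\in I}\widehat e_{I,t},\qquad
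\widetilde\chi_I=\chi_I-\sum_{t\in I}\langle\widehat e_{I,t},z_t-c_I\rangle .
$$
The solver also keeps an *envelope* $w$, initially the uniform profile. It sets $w\leftarrow w\vee z$ whenever it produces an iterate or anchor $z$.

In plain mode, all estimates are zero and every term containing $w$ is deleted.

**Updates.** Let $h(z)$ be the current leaf's forecast $f_I$ plus the predictions $\widehat e(z)$ of the $L+1$ open visits. A round chooses the positive profile $z_t$ satisfying
$$
\Big\langle \eta h(z_t)+\sum_{\ell=0}^L\beta_\ell\log\frac{z_t}{c_\ell}+\log^+\frac{z_t}{w},\;u-z_t\Big\rangle\ge0\qquad(u\in\mathcal Z). \tag{10}
$$
Because $h$ has the form $g+H[\cdot]$, this is the optimality condition of a known strictly convex–concave game on $\mathcal Z$. Its solution exists and is unique, and the entropy terms make it positive.

At the end of a visit $I$ of height $\ell$, the anchor becomes
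$$
c_I^+=\arg\min_{c\in\mathcal Z}\Big\{\eta\langle\widetilde\rho_I,c\rangle+(1-\beta_\ell|I|)\mathrm{KL}(c,c_I)+\beta_\ell\sum_{t\in I}\mathrm{KL}(c,z_t)+\mathrm{KL}(c\vee w,w)\Big\}. \tag{11}
$$

Define the *motion* of a visit by $E_I=\beta_\ell\sum_{t\in I}\mathrm{KL}(z_t,c_I)$. Let $G_t$ denote the approximation of the root visit containing round $t$.

**Lemma 1 (Repayment inequality).** *After any number of complete sweeps, every $u\in\mathcal Z$ satisfies*
$$
\eta\sum_t\langle G_t(z_t),z_t-u\rangle+\frac12\sum_IE_I+\mathrm{KL}(u,w)
\le(L+2)\Lambda+\sum_I\big(2\eta^2R_I^2+\eta\widetilde\chi_I\big). \tag{12}
$$
*In plain mode, $R_I=\|\widetilde\rho_I\|_*$. In learning mode, $R_I=\|\widetilde\rho_I\|_{w_I}$, where $w_I$ is the envelope just after $I$ repays.*

**Proof.** Equations (5), (6) and (10) give, for each round,
$$
\eta\langle h(z_t),z_t-u\rangle\le\sum_\ell\beta_\ell\big[\mathrm{KL}(u,c_\ell)-\mathrm{KL}(u,z_t)-\mathrm{KL}(z_t,c_\ell)\big]+\mathrm{KL}(u,w)-\mathrm{KL}(u,w^+). \tag{13}
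$$
Fix a visit $I$ of height $\ell$ and put
$$
X_I=(1-\beta_\ell|I|)\mathrm{KL}(c_I^+,c_I)+\beta_\ell\sum_{t\in I}\mathrm{KL}(c_I^+,z_t).
$$
The optimality condition of (11) similarly gives
$$
\begin{aligned}
\eta\langle\widetilde\rho_I,c_I^+-u\rangle\le{}&(1-\beta_\ell|I|)\mathrm{KL}(u,c_I)+\beta_\ell\sum_{t\in I}\mathrm{KL}(u,z_t)-\mathrm{KL}(u,c_I^+)-X_I\\
&+\mathrm{KL}(u,w)-\mathrm{KL}(u,w^+).
\end{aligned} \tag{14}
$$
Add the height-$\ell$ terms of (13), over $t\in I$, to the right side of (14). Apart from envelope terms, the sum is
$$
\mathrm{KL}(u,c_I)-\mathrm{KL}(u,c_I^+)-E_I-X_I. \tag{15}
$$

The unpredicted error of the visit decomposes as
$$
\sum_{t\in I}\langle e_{I,t}-\widehat e_{I,t},z_t-u\rangle
=\widetilde\chi_I+\langle\widetilde\rho_I,c_I-c_I^+\rangle+\langle\widetilde\rho_I,c_I^+-u\rangle .
$$
To bound the middle term, measure displacements in $\|\cdot\|$ in plain mode and in $\|\cdot\|_{1/w_I}$ in learning mode. By (3) or (4),
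$$
\|c_I-c_I^+\|^2\le(1-\beta_\ell|I|)\|c_I-c_I^+\|^2+2\beta_\ell\sum_{t\in I}\big(\|c_I-z_t\|^2+\|z_t-c_I^+\|^2\big)\le4(E_I+X_I).
$$
The inequality $ab\le2a^2+b^2/8$ now yields
$$
\eta\langle\widetilde\rho_I,c_I-c_I^+\rangle\le2\eta^2R_I^2+\tfrac12(E_I+X_I).
$$

Finally, (7) telescopes along the open visits, so
$$
G_t(z_t)=h(z_t)+\sum_{I\ni t}(e_{I,t}-\widehat e_{I,t}).
$$
Sum over all rounds and visits, and drop the remaining terms $-X_I/2$. The anchor divergences in (15) telescope at each height. The envelope divergences telescope over all updates. Each of these $L+2$ sequences starts at a value at most $\Lambda$, which proves (12). $\square$

### 3.2 The one-pass guarantee

**Theorem 1 (Discrepancy-to-exploitability transfer).** *On every stream with known discrepancy bound $D\ge1$, the plain mode uses at most $T$ evaluations, in the given order, and returns $\bar z$ with*
$$
\boxed{\operatorname{expl}(\bar z)=O\!\Big(\Lambda\log^2(2T)\,\frac DT\Big).}
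$$

**Proof.** Use one sweep, one round per leaf, $\alpha=1$ and $\eta=1/(128D)$. For a round $t$ in a child $J$ of $I$, put
$$
s_{I,t}^2=\|z_t-c_I\|^2+\|c_J-c_I\|^2 .
$$
By (3), $s_{I,t}^2\le6\,\mathrm{KL}(z_t,c_I)+4\,\mathrm{KL}(z_t,c_J)$. For a dummy child, the second term can be omitted. Writing $\ell(I)$ for the height of $I$, we obtain
$$
\sum_I2^{-\ell(I)}\sum_{t\in I}s_{I,t}^2\le8\sum_IE_I. \tag{16}
$$

Equation (7) gives $\|e_{I,t}\|_*\le\sqrt2\,\delta_\ell s_{I,t}$. Since $|I|=2^\ell$, Cauchy–Schwarz gives
$$
2\eta^2\|\rho_I\|_*^2+\eta|\chi_I|\le\big(64\eta^2D^2+6\eta D\big)2^{-\ell}\sum_{t\in I}s_{I,t}^2\le\frac{2^{-\ell}}{16}\sum_{t\in I}s_{I,t}^2 .
$$
By (16), the motion term in Lemma 1 absorbs all these costs. Hence
$$
\sum_t\langle G_t(z_t),z_t-u\rangle\le128D(L+2)\Lambda .
$$

At the root $I$,
$$
A[z]-G_I(z)=(A-F_I)[c_I]+(A-S_I)[z-c_I].
$$
This vector has dual norm at most $3\sqrt2\,D2^{-L}$, and $\|z_t-u\|\le2\sqrt2$. Replacing $G_t(z_t)$ by $A[z_t]$ therefore adds at most $12D$ to the sum. By (1),
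$$
\operatorname{expl}(\bar z)\le66(L+2)\Lambda D\,2^{-L}. \tag{17}
$$
The sweep uses $2(L+1)2^L$ evaluations. Choose the largest $L$ for which this is at most $T$. Then $2^{-L}\le4(L+2)/T$. $\square$

**Extensive-form implementation.** Up to normalization for each player, the plain updates are
$$
\log z_t=\frac{\sum_\ell2^{-\ell}\log c_\ell-\eta f_I}{\sum_\ell2^{-\ell}},\qquad
\log c_I^+=\frac1{|I|}\sum_{t\in I}\log z_t-\eta\rho_I .
$$
Under perfect recall, each feedback coordinate is a linear function of the sequence-form vector of a reduced pure strategy. By induction, the log-probabilities of all iterates and anchors are affine in that vector. The realization plan of such a distribution is computed by one upward and one downward pass over the information sets (Farina et al., 2022), and evaluations need only realization plans. With $m$ sequences, the solver thus uses $O(m\log T)$ memory and $O(m)$ amortized arithmetic operations per evaluation, in addition to the traversals.

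### 3.3 Two consequences

**Corollary 1 (Quasi-Monte Carlo chance).** *Let $A=\int_{[0,1]^s}A(\omega)\,d\omega$ for fixed $s$. Suppose every entry of $A(\omega)$ has Hardy–Krause variation at most a known $\mathcal V\ge1$. One pass along the Halton sequence gives exploitability $O_s(\mathcal V\Lambda\log^{s+2}(2T)/T)$.*

**Proof.** The Koksma–Hlawka inequality bounds integration error by variation times star discrepancy. The first $m$ Halton points have star discrepancy $O_s(\log^s(2m)/m)$; see Niederreiter (1992) for both facts. A window is a difference of two prefixes, so (2) holds with $D=O_s(\mathcal V\log^s(2T))$. $\square$

**Corollary 2 (Adversarially biased evaluators).** *Fix $\gamma>0$. Suppose that, given $v$ and $\delta\in(0,1]$, an evaluator returns at cost $\delta^{-\gamma}$ an arbitrary $g$ with $\|g-A[v]\|_*\le\delta\|v\|$. Then exploitability $\varepsilon$ can be reached at total cost $\widetilde O(\varepsilon^{-\max\{1,\gamma\}})$.*

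**Proof.** Replace each window at height $\ell$ by one call with $\delta=2^{-\ell}$. If $v\ne0$, choose $\varphi$ with $\langle\varphi,v\rangle=1$ and $\|\varphi\|_*=1/\|v\|$. Otherwise take $\varphi=0$. The answer is the value at $v$ of the linear map
$$
v'\mapsto A[v']+\langle\varphi,v'\rangle(g-A[v]),
$$
which is within $\delta$ of $A[\cdot]$ in operator norm.

The proof of (17) uses only linearity of $F_I,S_I$ and this operator-norm bound. Their skewness is needed only to compute (9), which plain mode never does. Thus (17) holds with $D=1$. Take $2^L=\widetilde O(1/\varepsilon)$ and sum the costs $2^{L-\ell+1}2^{\gamma\ell}$ over $\ell$. $\square$

For $\gamma\ge1$, solving the game therefore costs about as much as one evaluation of accuracy $\varepsilon$. Running mirror prox at that accuracy throughout costs $\widetilde O(\varepsilon^{-1-\gamma})$.

## 4 Learning the Debit of a Persistent Order

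If every sweep starts at the same point of a persistent order, each node sees the same matrices $U_J,V_J$ on every visit. Equations (8) and (9) are then linear measurements of fixed matrices. The envelope supplies a norm in which these matrices can be learned with only logarithmic dependence on $d$.

**Theorem 2 (Persistent-order guarantee).** *On every persistent order of $N$ outcomes with known discrepancy bound $D\ge1$, a deterministic solver uses at most $T$ evaluations, in the given order, and returns $\bar z$ with*
$$
\boxed{\operatorname{expl}(\bar z)=O\!\left(\Lambda^2\log^{9/2}(2N)\,\frac DT\,\min\Big\{1,\sqrt{\frac NT}\Big\}\right).}
$$

**Proof.** Let $L=\lceil\log_2N\rceil$. If $T<4(L+1)N$, the bound follows from Theorem 1. Otherwise run the learning mode for $k=\lfloor T/(4(L+1)N)\rfloor$ sweeps.

*Schedule.* Give the two root windows length $N$ instead of $2^L$. They are exact, so $G_t(z)=A[z]$, and the entry bounds $\delta_\ell$ still hold. A sweep uses at most $4(L+1)N$ evaluations. Pad it to exactly that length. Rounds use no evaluations, so each node receives the same two windows in every sweep.

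*Parameters.* Set
$$
M=8(L+2)\Lambda,\quad P=\frac{k2^L}{4M},\quad \alpha=\frac1{2+16P},\quad
\theta=\frac1{2000(L+1)},\quad \eta=\frac{\alpha\theta\sqrt k}{DM}.
$$

*Closing a leaf.* After round $t$ updates the envelope, put
$$
\nu_{\ell,t}=\|z_t-c_\ell\|_{1/w},\qquad \kappa_t=\alpha+P\sum_{\ell=0}^L\beta_\ell\nu_{\ell,t}^2 .
$$
A leaf stops playing when the sum of its $\kappa_t$ first reaches $1/2$. Since $|z_t-c_\ell|\le w$ coordinatewise, $\nu_{\ell,t}^2\le\|z_t-c_\ell\|_1\le4$. Hence $\alpha\le\kappa_t\le1/2$. The total of each leaf therefore lies in $[1/2,1]$, and the leaf plays at most $1/\alpha$ rounds.

*Updating the estimates.* All estimates start at zero. After visit $I$ repays, project the node's tuple $(\widehat U_J,\widehat V_J)_J$ onto the set of tuples that

- have entries in $[-\delta_\ell,\delta_\ell]$, and
- reproduce the observed $\rho_I$ and $\chi_I$ when substituted in (7).

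The squared norm for this projection is the sum of $\|\cdot\|_{w_I}^2$ over the matrices of the tuple. The set is closed and convex, and it contains the true tuple. Let $g_I$ be the distance moved.

*A stopped run.* For the analysis, modify the run so that it plays no further rounds once $|w|>M$, but still completes its sweeps. One update adds at most $2$ to $|w|$. At most $L+1$ visits are open when the threshold is crossed. Later visits are empty, and (11) leaves their anchors unchanged. Thus
$$
|w|\le M+2(L+2)\le2M
$$
throughout the modified run. Every leaf total is still at most $1$. We analyze this run and then show that the threshold is never crossed.

*Total learning at one node.* Fix a node of height $\ell$. Summing over its at most four true matrices $H$ and their estimates $\widehat H$, put
$$
\Phi=\sum_H\sum_{a,b}w_aw_b\big(4\delta_\ell^2-(H_{ab}-\widehat H_{ab})^2\big).
$$
Each summand is nonnegative, so $\Phi$ does not decrease when $w$ grows. By the Pythagorean inequality, a projection increases $\Phi$ by at least $g_I^2$. The product of the row mass and column mass of $w$ is at most $|w|^2/4$, so $0\le\Phi\le4\delta_\ell^2|w|^2$. Over the $k$ visits to this node, it follows that
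$$
\sum g_I^2\le(16DM2^{-\ell})^2,\qquad \sum g_I\le16\sqrt k\,DM2^{-\ell}. \tag{18}
$$

*The cost of one visit.* For a round $t$ in a child $J$ of $I$, put
$$
s_{I,t}^2=\|z_t-c_I\|_{1/w_I}^2+\|c_J-c_I\|_{1/w_I}^2 .
$$
The envelope only grows, so $s_{I,t}^2\le3\nu_{\ell,t}^2+2\nu_{\ell-1,t}^2$, with $\nu_{-1,t}=0$. The visit contains $2^\ell$ leaves, each of total at most $1$. Since $\beta_{\ell-1}=2\beta_\ell$,
$$
|I|\le\frac{2^\ell}\alpha,\qquad \sum_{t\in I}s_{I,t}^2\le\frac{3\cdot2^\ell}{P\beta_\ell}=\frac{3\cdot4^\ell}{\alpha P}.
$$

Let $\Delta_t$ be the change in $\widehat e_{I,t}$ when the old estimates are replaced by the new ones. By (4), $\|\Delta_t\|_{w_I}\le g_Is_{I,t}$. The new estimates reproduce both measurements, so
$$
\widetilde\rho_I=\sum_{t\in I}\Delta_t,\qquad \widetilde\chi_I=\sum_{t\in I}\langle\Delta_t,z_t-c_I\rangle .
$$
Consequently,
$$
R_I^2\le\frac{3\cdot8^\ell g_I^2}{\alpha^2P},\qquad |\widetilde\chi_I|\le\frac{3\cdot4^\ell g_I}{\alpha P}. \tag{19}
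$$

*Closing the account.* There are $2^{L-\ell}$ nodes at height $\ell$. By (18) and (19), their visits contribute at most
$$
(1536\theta^2+48\theta)\frac{k2^L}{P}=(6144\theta^2+192\theta)M\le\frac M{8(L+1)}
$$
to the last sum in (12). Let $n$ be the number of rounds, and choose $u$ to attain the maximum in (1). Lemma 1 gives
$$
2\eta n\operatorname{expl}(\bar z)+\frac12\sum_IE_I+\mathrm{KL}(u,w)\le\frac M4. \tag{20}
$$

All three terms on the left are nonnegative. If one player's part of $w$ has mass $m$, the log-sum inequality bounds its divergence below by $m-1-\log m\ge m/2-1$. Thus $\mathrm{KL}(u,w)\ge|w|/2-2$, and (20) gives $|w|\le M/2+4<M$. The threshold was never crossed, so the modified run is the actual run.

Equations (4) and (20) also give $\sum_{t,\ell}\beta_\ell\nu_{\ell,t}^2\le2\sum_IE_I\le M$. Each of the $k2^L$ leaf visits has total at least $1/2$. Hence $\alpha n+PM\ge k2^L/2$, that is, $\alpha n\ge k2^L/4$. Substituting in (20),
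$$
\operatorname{expl}(\bar z)\le\frac M{8\eta n}\le\frac{DM^2}{2\theta\,k^{3/2}\,2^L}.
$$
The bounds $2^L\ge N$ and $k\ge T/(8(L+1)N)$ complete the proof. $\square$

**Comparison with complete coverage.** Deterministic solvers need $\widetilde\Omega(\varepsilon^{-2/3})$ products with $A$ to solve sufficiently large matrix games (Kornowski and Shamir, 2026). If all $N$ outcomes are equal, a solver that evaluates whole cycles at one vector obtains only $T/N$ such products. Its worst-case error for $T\ge N$ is therefore $\widetilde\Omega((N/T)^{3/2})$, whatever the value of $D$. Theorem 2 gives $\widetilde O((D/N)(N/T)^{3/2})$.

**Corollary 3 (Two explicit orders).** *Let $A$ be the mean of $N$ matrices with entries in $[-1,1]$.*

*(a) Suppose $N$ is a power of two and each entry of $A_j$ has total variation at most a known $\mathcal V\ge1$ in $j$. Repeating the bit-reversal order gives exploitability $\widetilde O(\mathcal V\min\{T^{-1},\sqrt N\,T^{-3/2}\})$.*

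*(b) Without further assumptions, repeating one uniformly random order gives exploitability $\widetilde O(\min\{T^{-1/2},NT^{-3/2}\})$ with probability at least $1-\zeta$. The dependence on $1/\zeta$ is logarithmic.*

**Proof.** Full cycles have zero error, so the error of any window is a difference of two prefix errors within one cycle.

For (a), a prefix splits into at most $1+\log_2N$ aligned dyadic blocks. A block of length $2^r$ contains one index from each of $2^r$ equal consecutive groups. Its error is at most the sum of the oscillations within those groups, which is at most $\mathcal V$. Thus $D=2\mathcal V(1+\log_2N)$ is valid.

For (b), Hoeffding's (1963) inequality for sampling without replacement shows that one entry of the error of a length-$m$ prefix exceeds $s$ in absolute value with probability at most $2e^{-s^2/(2m)}$. A union bound shows that $D=2\sqrt{2\min\{N,T\}\log(2Nd^2/\zeta)}$ is valid with probability at least $1-\zeta$. Apply Theorem 2 in both cases. $\square$

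## 5 Why Deterministic Adaptive Schedules Cannot Do Better

We now let the solver choose the outcome of each evaluation from its entire history. This includes every deterministic controller of width and order. The construction adapts the chain of Kornowski and Shamir (2026), and hides its links from queried components in the manner of Woodworth and Srebro (2016).

**Theorem 3 (Matching lower bound).** *Let $N\ge2$, $1\le D\le N$ and $d\ge8T$. For every deterministic solver making at most $T$ adaptively chosen evaluations, there are $A_1,\dots,A_N\in[-1,1]^{d\times d}$ whose cyclic order has discrepancy at most $D$ and on which its output satisfies*
$$
\boxed{\operatorname{expl}(x,y)=\Omega\!\left(\frac1{\log^{3/2}d}\min\Big\{1,\frac DT,\frac{D\sqrt N}{T^{3/2}}\Big\}\right).}
$$

**Proof.** *Case $T\le N/2$.* Answer every evaluation with zero, and let $Q$ be the set of queried outcomes. Some row $a$ has $x_a\le1/2$. Let $H$ have ones in row $a$ and zeros elsewhere, and put $\tau=\min\{1,D/T\}$. Set $A_j=0$ for $j\in Q$ and $A_j=\tau H$ otherwise.

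A window $W$ of length at most $N$ has error $\tau(|W||Q|/N-|W\cap Q|)H$. Its entries are bounded by $\tau|Q|\le D$. The exploitability is
$$
\tfrac12\tau(1-|Q|/N)(1-x_a)\ge\tau/8 .
$$

*Case $T>N/2$.* Divide the evaluations into $k=\lceil T/\lfloor N/2\rfloor\rceil$ stages of length at most $\lfloor N/2\rfloor$. Then $k\le T$ and $k+1\le7T/N$. Put
$$
\lambda=\big(8(k+1)\log(8Nd^2)\big)^{-1/2},\qquad q_0=\lambda\mathbf 1,\qquad q_{k+1}=0 .
$$
After stage $r\le k$, choose:

- a set $J_r$ of $\lceil N/2\rceil$ outcomes not queried during that stage;
- $q_r\in[-1,1]^d$, orthogonal to $q_0,\dots,q_{r-1}$ and to the column-player parts of all queries so far;
- $p_r\in[-1,1]^d$, orthogonal to $\mathbf 1,p_1,\dots,p_{r-1}$ and to the row-player parts of all queries so far.

After the output, choose $p_{k+1}$ in the same way and also orthogonal to $x$. Let $J_{k+1}$ be any set of $\lceil N/2\rceil$ outcomes.

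Each vector must satisfy at most $T+k+2\le d/2$ homogeneous constraints. Take a vertex of the corresponding section of the cube and multiply it by an independent random sign. At least $d/2$ of its coordinates are $\pm1$, so its squared Euclidean norm is at least $d/2$.

Define
$$
H_r=p_r(q_{r-1}-q_r)^\top,\qquad A_j=\frac{\lambda D}N\sum_{r:\,j\in J_r}H_r .
$$
During stage $r$, answer using only the terms with index below $r$. These answers agree with the final matrices. The queried outcome is not in $J_r$, and each later $H_{r'}$ annihilates the query on both sides by orthogonality.

Consider the entries of the matrices $\sum_{r:j\in J_r}H_r$ and of the two vectors
$$
d\sum_{r=1}^{k+1}\frac{p_r}{\|p_r\|_2^2},\qquad d\sum_{r=1}^{k}\frac{q_r}{\|q_r\|_2^2}.
$$
Each entry is a sum of at most $k+1$ martingale differences bounded by $2$. By Azuma's inequality, it exceeds $1/\lambda$ in absolute value with probability at most $1/(4Nd^2)$. There are at most $2Nd^2$ entries, so we can fix signs for which none does.

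Then $\|A_j\|_{\max}\le D/N$, so the discrepancy is at most $D$ by the observation in Section 2. Moreover,
$$
x^*=\frac{\mathbf 1}d+\lambda\sum_{r=1}^{k+1}\frac{p_r}{\|p_r\|_2^2},\qquad
y^*=\frac{\mathbf 1}d+\lambda\sum_{r=1}^{k}\frac{q_r}{\|q_r\|_2^2}
$$
are probability vectors. They satisfy $\langle x^*,p_r\rangle=\lambda$ for $1\le r\le k+1$ and $\langle y^*,q_r\rangle=\lambda$ for $0\le r\le k$. For $H=\sum_rH_r$, it follows that
$$
x^{*\top}H=\lambda^2\mathbf 1^\top,\qquad x^\top Hy^*=\lambda\langle x,p_{k+1}\rangle=0 .
$$
The mean game is $A=(\lambda D/N)(\lceil N/2\rceil/N)H$. Therefore
$$
\operatorname{expl}(x,y)\ge\tfrac12\big(x^{*\top}Ay-x^\top Ay^*\big)\ge\frac{\lambda^3D}{4N}
=\Omega\Big(\frac{D\sqrt N}{(T\log d)^{3/2}}\Big),
$$
where the last step uses $k+1\le7T/N$ and $N\le d$. $\square$

Exploitability never exceeds $1$. Theorems 2 and 3 thus determine the deterministic minimax error up to logarithms in the stated range. Taking $N\ge\max\{D,2T\}$ shows that Theorem 1 is optimal for general streams in the same sense.

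## 6 Related Work

**Ordered feedback.** The notion of target debit and the two-outcome example come from Guo and Ye (2026). They use a scalar charge to decide when to return to complete coverage. We keep the debit as a vector and feed it back. Li et al. (2026) attach low-discrepancy streams to the chance nodes of Monte Carlo CFR, and Lu et al. (2022) use discrepancy to order examples in smooth minimization. Emmanouilidis et al. (2024) and Medyakov et al. (2025) study shuffling for variational inequalities. Their fast rates depend on strong monotonicity or a condition number, which our bounds do not involve.

**Multilevel methods.** The repayment step is an extragradient correction, as in mirror prox (Nemirovski, 2004) and its sliding variant (Lan and Ouyang, 2021). It is also related to error feedback (Karimireddy et al., 2019). The nested forecasts resemble multilevel Monte Carlo (Giles, 2008) and nested variance reduction (Zhou et al., 2018), whose analyses use unbiased differences. Paing and Jacot (2026) use multilevel randomization to reduce the cost of inexact oracles in convex minimization. Corollary 2 is a deterministic counterpart for games.

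**Matrix–vector complexity.** Karmarkar et al. (2026) attain $\widetilde O(\varepsilon^{-2/3})$ products for one exactly evaluated matrix, which is the case $N=1$ of Theorem 2. Learning the payoff matrix in a locally weighted Frobenius norm is their idea, and they also regularize toward several centers. Here the learned objects are differences between windows, observed only through (8) and (9), and the envelope controls the changing norm. Besides the sources named in Section 5, Tsuchiya (2026) uses a chain of bounded vectors orthogonal to past queries. Wu and Fang (2026) give randomized lower bounds for a single matrix.

## 7 Limitations and Conclusion

**Conclusion.** In large matrix games, the payoff discrepancy of a chance order determines the best deterministic worst-case rate, up to logarithms. Once nontrivial, that rate is $D/T$ during the first cycle and $D\sqrt N/T^{3/2}$ afterward. A solver attains it by following the order and repaying its errors. In this worst-case sense, partial coverage need never fall behind complete coverage by more than logarithmic factors.

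**Scope and limitations.** Our solvers use entropic updates, so the theorems give no new rate for regret matching or CFR+. They need the horizon and an upper bound on $D$. Theorem 2 counts evaluations only: its solver stores dense matrices and solves convex subproblems exactly. In an extensive-form game, $\log d$ can be as large as the number of information sets times the logarithm of the action count. If players observe the outcome and then act, $D$ can be of order $N$ for every order, and the gain over complete coverage disappears. Theorem 3 concerns deterministic solvers, and Corollary 3(b) shows that randomization can beat it when $D$ is much larger than $\sqrt N$. We have not optimized the logarithms or run experiments.
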